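\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbf P}
\newcommand{\bP}{\overline{\mathbf P}}
\newcommand{\NN}{\mathbf N}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\Mac}{M_1^{\mathrm{ac}}(\F)}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Crowding in arbitrary Borel sets]{Large deviations of crowding in arbitrary Borel sets for finite $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
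\keywords{Large deviations, $\beta$-ensemble, Coulomb gas, counting statistics, fine topology.}

\begin{document}

\begin{abstract}
Let $\X_n(U)$ be the number of points that an $n$-point $\beta$-ensemble on the real line ($d=1$) or the complex plane ($d=2$) places in a set $U$. Let $\beta>0$, and let the potential be a Borel function, bounded below, that grows at least like $\beta'\log|z|$ for some $\beta'>\beta$. For every Borel set $U$ whose count is not deterministic, we prove that $\X_n(U)/n$ satisfies the full large deviation principle with speed $n^2$. We also find the exponential rate of each event $\{\X_n(U)=k\}$, uniformly in $0\le k\le n$. This removes the hypotheses on $\partial U$ and on the closed sets from a theorem of Adhikari and Majumder; in the plane the rate function has to be changed. For continuous potentials we describe the rate through the fine topology. We also show that the upper bound holds uniformly in $U$ when the rate is multiplied by any constant below $\min\{1,2d/\beta\}$, and that this threshold is sharp for continuous potentials.
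\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{The large deviation principle}
Large deviation theory describes the exponential rate at which the probabilities of rare events decay. We use the terminology of \cite{DZ}.

\begin{definition}
Random variables $Y_n$ in a metric space satisfy the \emph{large deviation principle} (LDP) with speed $n^2$ and lower semicontinuous rate function $I\ge0$ if
\[
\liminf_{n\to\infty}\frac{\log\PP(Y_n\in O)}{n^2}\ge-\inf_OI,
\qquad
\limsup_{n\to\infty}\frac{\log\PP(Y_n\in F)}{n^2}\le-\inf_FI
\]
for all open sets $O$ and all closed sets $F$. The rate function is \emph{good} if its sublevel sets are compact.
\end{definition}

The empirical measure of a $\beta$-ensemble with a continuous confining potential satisfies an LDP in the weak topology \cite{BAG,BAZ,HP,CGZ}. By the contraction principle, so does every bounded continuous linear statistic. The proportion of points in a set $U$, called the \emph{crowding} in $U$, is not covered, because $\mu\mapsto\mu(U)$ is not weakly continuous. We prove the LDP for the crowding with no regularity assumption on $U$.

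\subsection{The finite $\beta$-ensembles}
Let $\F$ be $\R$ or $\C$, let $d\in\{1,2\}$ be its real dimension, and let $m$ be Lebesgue measure on $\F$. Fix $\beta>0$. The $\beta$-ensemble with $n$ points and potential $V$ has the law
\[
d\PP_n=\frac1{Z_n}\prod_{i<l}|\lambda_i-\lambda_l|^\beta\,e^{-n\sum_iV(\lambda_i)}\prod_{i=1}^ndm(\lambda_i)
\]
on $\F^n$. The following assumption is in force throughout. It gives $0<Z_n<\infty$ for $n>n_0$, where $n_0=n_0(V,\beta)$ is fixed in Section~\ref{sec:norm}.

\begin{assumption}\label{ass:V}
The function $V:\F\to\R\cup\{+\infty\}$ is Borel and bounded below, the set $\Omega=\{V<\infty\}$ has positive measure, and
$\liminf_{|z|\to\infty}V(z)/\log|z|>\beta$.
\end{assumption}

When we call $V$ continuous, we mean that it is also finite everywhere. Write
\[
L_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \X_n(U)=nL_n(U).
\]
We call a Borel set $U\subset\F$ \emph{nontrivial} if both $\Omega\cap U$ and $\Omega\setminus U$ have positive measure. For any other Borel set, either $\X_n(U)=0$ almost surely or $\X_n(U)=n$ almost surely.

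Let $M_1(\F)$ be the space of probability measures on $\F$, and let $\Mac$ consist of those that are absolutely continuous with respect to $m$. Put
\[
\W(\mu)=\int V\,d\mu-\frac\beta2\iint\log|z-w|\,d\mu(z)\,d\mu(w)
\]
if $\int V\,d\mu<\infty$, and $\W(\mu)=\infty$ otherwise. Let
\[
c_\beta=\inf_{\Mac}\W,\qquad I_\beta=\W-c_\beta .
\]
If $V$ is continuous, $\W$ has a unique minimizer $\mu_V$ on $M_1(\F)$, and $\mu_V$ has compact support \cite[Theorem I.1.3]{ST}. In that case $c_\beta=\W(\mu_V)$ (see Section~\ref{sec:fine}), so $I_\beta$ is the usual rate function of $L_n$.

Adhikari and Majumder \cite[Theorem 1]{AM} studied $\X_n(U)/n$ for continuous $V$. On the line they proved the LDP when $\partial U$ is polar. In the plane they took $V\in C^{1,1}_{\mathrm{loc}}$ and a bounded domain $U$ with rectifiable boundary of finite length. Their rate function is
\begin{equation}\label{eq:AM}
\gamma^*(x)=\inf\{I_\beta(\mu):\mu(U)=x,\ \mu((\partial U)_\epsilon)\le c\epsilon\text{ for }0<\epsilon\le\delta_0\},
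\end{equation}
where $(\partial U)_\epsilon$ is the open $\epsilon$-neighbourhood of $\partial U$ and $c,\delta_0$ are fixed. They obtained the lower bound for all open sets. They obtained the upper bound only for closed sets satisfying an additional hypothesis on the probabilities to be estimated.

We use instead the rate function
\begin{equation}\label{eq:gamma}
\gamma_U(x)=\inf\{I_\beta(\mu):\mu\in\Mac,\ \mu(U)=x\},\qquad x\in[0,1].
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\F=\R$ or $\C$, let $\beta>0$, let $V$ satisfy Assumption~\ref{ass:V}, and let $U$ be any nontrivial Borel set. Then $\gamma_U$ is finite, convex and continuous on $[0,1]$, and the following hold.
\begin{enumerate}
\item[(i)] The sequence $\X_n(U)/n$ satisfies the full LDP with speed $n^2$ and good rate function $\gamma_U$.
\item[(ii)] More precisely,
\[
\lim_{n\to\infty}\ \max_{0\le k\le n}\Big|\frac1{n^2}\log\PP_n(\X_n(U)=k)+\gamma_U\Big(\frac kn\Big)\Big|=0 .
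\]
\item[(iii)] All minimizing sequences in \eqref{eq:gamma} converge weakly to the same measure $\mu_x\in M_1(\F)$. If $0\le k_n\le n$ and $k_n/n\to x$, then for every weakly open set $\mathcal O\ni\mu_x$,
\[
\limsup_{n\to\infty}\frac1{n^2}\log\PP_n\big(L_n\notin\mathcal O\mid\X_n(U)=k_n\big)<0 .
\]
\end{enumerate}
\end{theorem}

The infimum in \eqref{eq:gamma} need not be attained, since mass may collect on the boundary of $U$. The next theorem identifies the relevant notion of boundary. The \emph{fine topology} is the coarsest topology on $\C$ that makes all superharmonic functions continuous. For a Borel set $A\subset\F$, let $A^+$ be the fine closure of the set of Lebesgue density points of $A$ in $\F$, and put $A^-=\F\setminus(\F\setminus A)^+$. By Lemma~\ref{lem:plus}, these are Borel sets with $A^\circ\subset A^-\subset A^+\subset\overline A$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $V$ is continuous. Then
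\[
\gamma_U(x)=\min\{I_\beta(\mu):\mu\in M_1(\F),\ \mu(U^-)\le x\le\mu(U^+)\},
\]
and $\mu_x$ is the unique minimizer. In particular, $\gamma_U$ vanishes exactly on the interval $[\mu_V(U^-),\mu_V(U^+)]$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item If $\partial U$ is polar, measures of finite energy do not charge it, and the constraint becomes $\mu(U)=x$. This recovers the theorem of \cite{AM} on the line.
\item The measures in \eqref{eq:AM} do not charge $\partial U$, so $\gamma_U\le\gamma^*$. Hence Theorem~\ref{thm:main} contains the planar lower bound of \cite{AM}. The inequality can be strict, already for a disc in the Ginibre ensemble, and there the unrestricted upper bound with rate $\gamma^*$ is false (Example~\ref{ex:disc}).
\item For continuous $V$ and a set such as a smooth domain, (i) can also be deduced from the LDP for $L_n$ by approximation. This route is not available in general. Example~\ref{ex:dense} is an open set for which the LDP for $L_n$ gives only the trivial upper bound, although the true rate is positive.
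\end{enumerate}
\end{remark}

Since the theorem holds for every fixed set, one may ask whether the upper bound is uniform in $U$, so that $U$ may depend on $n$. The answer changes at $\beta=2$ on the line and at $\beta=4$ in the plane.

\begin{theorem}\label{thm:uniform}
Let $V$ satisfy Assumption~\ref{ass:V}, and put $\kappa=\min\{1,2d/\beta\}$.
\begin{enumerate}
\item[(i)] If $0<\alpha<\kappa$, there are an integer $n_1$ and a sequence $\epsilon_n\to0$ such that
\[
\PP_n(\X_n(U)=k)\le\exp\{-\alpha n^2\gamma_U(k/n)+\epsilon_nn^2\}
\]
for all $n\ge n_1$, all nontrivial Borel sets $U$ and all $0\le k\le n$.
\item[(ii)] If $V$ is continuous, the assertion in (i) is false for every $\alpha>\kappa$.
\item[(iii)] If $\beta\le2d$ and $V$ is locally H\"older continuous, there is $C=C(V,\beta)$ such that
\[
\PP_n(\X_n(U)=k)\le\exp\{-n(n-n_0)\gamma_U(k/n)+Cn\log n\}
\]
for all $n>n_0$, all nontrivial Borel sets $U$ and all $0\le k\le n$.
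\end{enumerate}
\end{theorem}

We derive Theorem~\ref{thm:main} from a statement about several sets at once. Let $U_1,\dots,U_p$, $p\ge1$, be disjoint Borel subsets of $\Omega$ of positive measure that cover $\Omega$ up to a null set. Let $\NN_n=(\X_n(U_\ell))_{\ell\le p}$. For $x$ in the simplex $\Delta_p=\{x\in[0,1]^p:\sum_\ell x_\ell=1\}$, put
\[
\Gamma(x)=\inf\{I_\beta(\mu):\mu\in\Mac,\ \mu(U_\ell)=x_\ell\text{ for all }\ell\}.
\]

\begin{proposition}\label{prop:partition}
The function $\Gamma$ is finite, convex and continuous on $\Delta_p$, and
\[
\lim_{n\to\infty}\ \max_{k\in\mathbb Z^p\cap n\Delta_p}\Big|\frac1{n^2}\log\PP_n(\NN_n=k)+\Gamma\Big(\frac kn\Big)\Big|=0 .
\]
All minimizing sequences for $\Gamma(x)$ converge weakly to the same $\mu_x\in M_1(\F)$. If $k(n)\in\mathbb Z^p\cap n\Delta_p$, $k(n)/n\to x$, and $\mathcal O\ni\mu_x$ is weakly open, then
\[
\limsup_{n\to\infty}\frac1{n^2}\log\PP_n(L_n\notin\mathcal O\mid\NN_n=k(n))<0 .
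\]
\end{proposition}

It follows that the contraction principle extends to measurable maps.

\begin{corollary}\label{cor:maps}
Let $Y$ be a compact metric space and let $f:\F\to Y$ be Borel. The image measures $f_*L_n$ satisfy the LDP in $M_1(Y)$ with speed $n^2$. The rate function is the lower semicontinuous envelope of
\[
\rho\mapsto\inf\{I_\beta(\mu):\mu\in\Mac,\ f_*\mu=\rho\}.
\]
In particular, $n^{-1}\sum_if(\lambda_i)$ satisfies an LDP with speed $n^2$ for every bounded Borel function $f:\F\to\R$.
\end{corollary}

\subsection{Related work and motivation}
Rate functions for the crowding have been computed in special geometries, for instance a half-line in the Gaussian ensembles \cite{MNSV} and a disc in the Ginibre ensemble \cite{ATW}. Armstrong, Serfaty and Zeitouni \cite{ASZ} analysed the constrained Ginibre problem for open sets with $C^{1,1}$ boundary, and showed that the minimizer charges the part of the boundary inside the unit disc. Hole probabilities, the case $k=0$, were obtained under geometric conditions on the hole in \cite{AR,A,Ch}. General forms of the LDP for $L_n$ in the weak topology are given in \cite{DLR,GZ,WZ}.

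Two works are closest to ours in allowing irregular data. Berman \cite{B1} showed that a reference measure with compact, locally regular support, not charging polar sets, is strongly determining exactly when all measures on its support can be approximated in energy by absolutely continuous ones. He related this to the LDP for the Coulomb gas. Lemma~\ref{lem:closure} below is a statement of the same type for the restriction of $m$ to a Borel set, which need not be determining. Finski \cite{F} found the asymptotics of $L^2$ norms of holomorphic sections over an arbitrary measurable set of positive measure, in terms of the envelopes of Guedj, Lu and Zeriahi \cite{GLZ}. On the Riemann sphere, this corresponds to the rate of the hole probability of a measurable set for $\F=\C$, $\beta=2$ and a regular potential. Theorem~\ref{thm:main} treats all $k$ and all $\beta$, on the line as well as in the plane, with a measurable potential.

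Our main tool is Lemma~\ref{lem:moment}, an exponential moment bound for the energy of $n$ points relative to an \emph{arbitrary} measure of finite energy. Splitting the Hamiltonian around a minimizer is a standard step \cite{SS}. Bounding the remainder by positive definiteness goes back to Onsager \cite{O}, and doing so scale by scale to Fefferman and de la Llave \cite{FL}. Here the potential of the minimizer may be discontinuous, so one cutoff scale for all points does not suffice. We let the cutoff depend on the position of the point, and show that the positions needing a very small cutoff have very small Lebesgue measure. A related result is Berman's sub-Gaussian inequality for $H^1$ statistics of planar gases with $\beta\le2$ \cite{B2}, which we do not use.

Section~\ref{sec:pre} contains preliminaries. In Section~\ref{sec:main} we deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:maps} from Proposition~\ref{prop:partition}, which is proved in Section~\ref{sec:prop}. Theorems~\ref{thm:rate} and~\ref{thm:uniform} are proved in Sections~\ref{sec:fine} and~\ref{sec:uniform}.

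\section{Preliminaries and basic results}\label{sec:pre}

\subsection{The logarithmic kernel on the sphere}
Put $\jb z=(1+|z|^2)^{1/2}$, and let $\xi(z)=\jb z^{-2}(2\operatorname{Re}z,2\operatorname{Im}z,|z|^2-1)$ be the inverse stereographic projection into the unit sphere. Define
\[
s(z,w)=1-\frac{|z-w|^2}{\jb z^2\jb w^2}=\frac{1+\xi(z)\cdot\xi(w)}2\in[0,1],
\]
\[
G(z,w)=\log\frac{\jb z\jb w}{|z-w|}=\sum_{j\ge1}\frac{s(z,w)^j}{2j}\ge0 .
\]
For a finite signed measure $\tau$ on $\F$ and an integer $J\ge0$, let
\[
e_j(\tau)=\iint s^j\,d\tau\,d\tau,\qquad
\E_J(\tau)=\sum_{1\le j\le J}\frac{e_j(\tau)}{2j},\qquad
\E(\tau)=\sum_{j\ge1}\frac{e_j(\tau)}{2j}.
\]
The multinomial theorem gives
\begin{equation}\label{eq:squares}
e_j(\tau)=\sum_{|\omega|\le j}c_{j,\omega}\Big(\int\xi^\omega\,d\tau\Big)^2,\qquad c_{j,\omega}>0,
\end{equation}
where $\omega$ runs over multi-indices. Thus $e_j\ge0$. Since polynomials are dense in the continuous functions on the sphere, $\E(\tau)=0$ only for $\tau=0$.

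For a positive measure $\mu$, write $G\mu=\int G(\cdot,w)\,d\mu(w)$, so that $\E(\mu)=\int G\mu\,d\mu$. We call $\E(\mu)$ the \emph{energy} of $\mu$. On the span of the positive measures of finite energy, $\E$ is the squared norm of the inner product $\E(\mu,\nu)=\int G\mu\,d\nu$. Each $\E_J$ is continuous along weakly convergent sequences, so $\E$ is weakly lower semicontinuous on $M_1(\F)$.

If $\mu\in M_1(\F)$ and $\mathcal O\ni\mu$ is weakly open, there are $J_0$ and $\delta>0$ such that
\begin{equation}\label{eq:separate}
\E_{J_0}(\nu-\mu)\ge\delta\qquad\text{for all }\nu\in M_1(\F)\setminus\mathcal O .
\end{equation}
Otherwise there would be $\nu_q\notin\mathcal O$ with $\E_q(\nu_q-\mu)\to0$. By \eqref{eq:squares} we would have $\nu_q\to\mu$ vaguely, hence weakly, a contradiction.

Let $d\sigma=\pi^{-1}\jb z^{-2d}dm$. Its image under $\xi$ is the uniform probability measure on a great circle if $d=1$, and on the sphere if $d=2$. For $w\in\F$, the integral of $s(\cdot,w)^j$ against $\sigma$ is therefore $4^{-j}\binom{2j}j$ if $d=1$ and $1/(j+1)$ if $d=2$. In both cases
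\begin{equation}\label{eq:volume}
\int s(z,w)^j\,d\sigma(z)\le j^{-d/2}.
\end{equation}
In particular, $G\sigma$ is bounded on $\F$, and $G\mu<\infty$ $m$-a.e.\ for every $\mu\in M_1(\F)$.

\subsection{Normalization of the potential}\label{sec:norm}
Put $Q=V-\beta\log\jb z$. Adding a constant to $V$ changes neither $\PP_n$ nor $I_\beta$. By Assumption~\ref{ass:V} we may therefore suppose that
\begin{equation}\label{eq:Q}
Q(z)\ge\eta\log\jb z\ge0\qquad(z\in\F)
\end{equation}
for some $\eta>0$. Set $n_0=\lceil2d/\eta\rceil$ and $t_n=1-n_0/n$. We have $\W(\mu)=\frac\beta2\E(\mu)+\int Q\,d\mu$ on $M_1(\F)$. So the sublevel sets of $\W$ are tight. If $\W(\mu)$ and $\W(\nu)$ are finite and $0\le t\le1$, then
\begin{equation}\label{eq:convex}
\W((1-t)\mu+t\nu)=(1-t)\W(\mu)+t\W(\nu)-\frac\beta2t(1-t)\E(\mu-\nu).
\end{equation}

Let $\bP_n=Z_n\PP_n$ be the unnormalized law, and let
\[
H_n=\frac\beta2\sum_{i\ne l}G(\lambda_i,\lambda_l)+n\sum_iQ(\lambda_i)\ge0 .
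\]
By \eqref{eq:Q}, $(n_0/n)H_n\ge2d\sum_i\log\jb{\lambda_i}$. Hence, for $n>n_0$,
\begin{equation}\label{eq:density}
d\bP_n=e^{-H_n}\prod_i\jb{\lambda_i}^{-\beta}dm(\lambda_i)\le\pi^ne^{-t_nH_n}\,d\sigma^{\otimes n}.
\end{equation}
In particular $Z_n\le\pi^n$.

Call a probability measure \emph{tame} if it has a density $g$ such that $|z|+g+Q$ is bounded on $\{g>0\}$. A tame measure is at most a constant multiple of $\sigma$, so $\W$ is finite on it. Every Borel subset of $\Omega$ of positive measure carries a tame measure.

\subsection{The fine topology}
This subsection is needed only for Theorem~\ref{thm:rate}. For a finite positive measure $\tau$ with compact support, write $h_\tau=-\int\log|\cdot-w|\,d\tau(w)$. The fine topology is finer than the Euclidean one. We use the following classical facts.

\begin{result}\label{res:fine}
\begin{enumerate}
\item[(a)] The fine limit points of any subset of $\C$ form a $G_\delta$ set. In particular, the fine closure of a Borel set is Borel \cite[Chapter 1.XI]{Doob}.
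\item[(b)] (Choquet's property \cite{Cho}; see also \cite{Fu}.) Let $K\subset\C$ be bounded and finely closed, and let $\epsilon>0$. There is a bounded open set $O$ of logarithmic capacity less than $\epsilon$ such that $K\setminus O$ is closed.
\item[(c)] The fine closure of a connected subset of $\C$ equals its Euclidean closure \cite[Theorem 3.8.3]{R}.
\end{enumerate}
\end{result}

\begin{lemma}\label{lem:plus}
For a Borel set $A\subset\F$, the set $A^+$ is the smallest finely closed set containing $m$-almost every point of $A$. The sets $A^\pm$ are Borel, and $A^\circ\subset A^-\subset A^+\subset\overline A$, where the interior is taken in $\F$.
\end{lemma}

\begin{proof}
We claim that a finely open set containing $z\in\F$ has density one at $z$ relative to $\F$. Superharmonic functions are lower semicontinuous, so it suffices to treat sets $\{u<a\}$ with $u$ superharmonic and $u(z)<a$. Near $z$, write $u$ as $h_\tau$ plus a harmonic function. By scaling, the mean of $-\log|\cdot-w|$ over $B(z,r)\cap\F$ is at most $-\log|z-w|+C$, with $C$ absolute. It tends to $-\log|z-w|$ as $r\to0$. By Fatou's lemma, the upper limit of the means of $u$ over $B(z,r)\cap\F$ is at most $u(z)$. Since $u\ge u(z)-o(1)$ on these balls, the set $\{u\ge a\}$ has density zero at $z$. This proves the claim.

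By the claim, a finely closed set containing almost every point of $A$ contains every density point of $A$, and therefore contains $A^+$. By Lebesgue's density theorem, $A^+$ is itself such a set. It is Borel by Result~\ref{res:fine}(a). Minimality gives $A^+\subset\overline A$, and, applied to $\F\setminus A$, it gives $A^\circ\subset A^-$. Applied to $\F$, it gives $\F=\F^+\subset A^+\cup(\F\setminus A)^+$, that is, $A^-\subset A^+$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
In this section we take Proposition~\ref{prop:partition} for granted.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $U_1=\Omega\cap U$ and $U_2=\Omega\setminus U$. The points lie in $\Omega$ almost surely, and every $\mu$ with $\W(\mu)<\infty$ is carried by $\Omega$. Hence $\gamma_U(x)=\Gamma(x,1-x)$. The proposition gives (ii), (iii) and the stated properties of $\gamma_U$.

For any $F\subset[0,1]$, summing (ii) over at most $n+1$ values of $k$ gives
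\[
\PP_n(\X_n(U)/n\in F)\le(n+1)\exp\{-n^2\inf\nolimits_F\gamma_U+o(n^2)\}.
\]
If $O\subset[0,1]$ is open and $x\in O$, then $\lfloor nx\rfloor/n\in O$ for large $n$. By (ii) and the continuity of $\gamma_U$,
\[
\PP_n(\X_n(U)/n\in O)\ge\exp\{-n^2\gamma_U(x)-o(n^2)\}.
\]
This proves (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maps}]
Let $D$ be the $1$-Wasserstein distance on $M_1(Y)$. Fix $\rho\in M_1(Y)$, and put
\[
\Lambda(r)=\inf\{I_\beta(\mu):\mu\in\Mac,\ D(f_*\mu,\rho)<r\},\qquad E_n=\{D(f_*L_n,\rho)<r\}.
\]
Given $\delta>0$, cut $Y$ into finitely many Borel sets of diameter at most $\delta$. Let $U_1,\dots,U_p$ be those of their preimages in $\Omega$ that have positive measure. For probability measures $\mu,\nu$ carried by $\bigcup_\ell U_\ell$,
\[
D(f_*\mu,f_*\nu)\le\delta+\operatorname{diam}(Y)\sum_\ell|\mu(U_\ell)-\nu(U_\ell)| .
\]

Take $\delta=r$. If $k\in\mathbb Z^p\cap n\Delta_p$ and $E_n$ meets $\{\NN_n=k\}$, the last inequality gives $\Gamma(k/n)\ge\Lambda(2r)$. There are at most $(n+1)^p$ such $k$, so
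\[
\limsup_n n^{-2}\log\PP_n(E_n)\le-\Lambda(2r).
\]

Next, let $\mu$ be a competitor for $\Lambda(r)$ with $I_\beta(\mu)<\infty$. Take $\delta<r-D(f_*\mu,\rho)$ and $k(n)/n\to(\mu(U_\ell))_\ell$. Then $\{\NN_n=k(n)\}\subset E_n$ for large $n$. Optimizing over $\mu$, we get
\[
\liminf_n n^{-2}\log\PP_n(E_n)\ge-\Lambda(r).
\]

As $r\downarrow0$, both $\Lambda(r)$ and $\Lambda(2r)$ tend to the value at $\rho$ of the stated envelope. On a compact metric space, such matching limits for small balls imply the LDP \cite[Theorem 4.1.11]{DZ}. The last assertion follows by taking $Y$ to be an interval and applying the contraction principle to the mean.
\end{proof}

\section{Proof of Proposition \ref{prop:partition}}\label{sec:prop}
Put $\Phi=\Gamma+c_\beta$. For $\mu\in M_1(\F)$ of finite energy, define
\[
F_n^\mu=\sum_{i\ne l}G(\lambda_i,\lambda_l)-2n\sum_iG\mu(\lambda_i)+n^2\E(\mu).
\]
All three terms are finite almost everywhere on $\F^n$. We need three lemmas, whose proofs are postponed to Section~\ref{sec:aux}.

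\begin{lemma}\label{lem:moment}
Let $b>0$ and $0<\theta\le1$ satisfy $b\theta<d$. For every $\mu\in M_1(\F)$ of finite energy and all integers $n\ge1$, $J\ge0$,
\begin{multline*}
\int\exp\big\{-bF_n^\mu+bn^2\E_J(L_n-\mu)\big\}\,d\sigma^{\otimes n}\\
\le\Big(\frac{110\,n\,e^{bJ}}{\theta(d-b\theta)}\Big)^n\exp\Big\{bn^2\Big(\frac1\theta-1\Big)\big(\E(\mu)-\E_J(\mu)\big)\Big\}.
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:dual}
The function $\Phi$ is finite and convex. For $x\in\Delta_p$, all minimizing sequences for $\Phi(x)$ converge weakly to the same $\mu_x\in M_1(\F)$, which has finite energy. There are $v_1,\dots,v_p\in[0,\infty)$, depending on $x$, such that for all $n$ and all $k\in\mathbb Z^p\cap n\Delta_p$,
\begin{equation}\label{eq:split}
H_n\ge\frac\beta2F_n^{\mu_x}+n^2\Phi(x)+n^2\sum_\ell\Big(\frac{k_\ell}n-x_\ell\Big)v_\ell
\quad\text{a.e. on }\{\NN_n=k\}.
\end{equation}
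\end{lemma}

\begin{lemma}\label{lem:jensen}
Let $\nu_\ell=g_\ell\,dm$ be a tame measure carried by $U_\ell$, for $1\le\ell\le p$, and put $M=\max_\ell\sup_z\jb z^\beta g_\ell(z)$. For $k\in\mathbb Z^p\cap n\Delta_p$,
\[
\log\bP_n(\NN_n=k)\ge-n^2\,\W\Big(\sum_\ell\frac{k_\ell}n\nu_\ell\Big)-n\log M .
\]
Moreover, $\Phi(x)$ is the infimum of $\W(\sum_\ell x_\ell\nu_\ell)$ over all such families $(\nu_\ell)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:partition}]
Let $n\to\infty$ along any subsequence, and let $k(n)\in\mathbb Z^p\cap n\Delta_p$ satisfy $k(n)/n\to x$. Put $E_n=\{\NN_n=k(n)\}$. We first show that
\begin{equation}\label{eq:local}
n^{-2}\log\bP_n(E_n)\to-\Phi(x).
\end{equation}

\smallskip\noindent\emph{Lower bound.}
For fixed tame measures $\nu_\ell$, the function $y\mapsto\W(\sum_\ell y_\ell\nu_\ell)$ is a quadratic polynomial on $\Delta_p$, hence continuous. So Lemma~\ref{lem:jensen} gives $\liminf n^{-2}\log\bP_n(E_n)\ge-\Phi(x)$.

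\smallskip\noindent\emph{Upper bound.}
Put $b_n=t_n\beta/2$ and $\theta=\min\{1,d/\beta\}$, so that $b_n\theta\le d/2$. By \eqref{eq:density} and \eqref{eq:split}, on $E_n$ we have
\[
d\bP_n\le\exp\{-n^2\Phi(x)+o(n^2)\}\,e^{-b_nF_n^{\mu_x}}\,d\sigma^{\otimes n}.
\]
For each fixed $J$, Lemma~\ref{lem:moment} now gives
\begin{equation}\label{eq:tilted}
\limsup_n\frac1{n^2}\log\int_{E_n}e^{b_nn^2\E_J(L_n-\mu_x)}d\bP_n\le-\Phi(x)+\frac\beta{2\theta}\big(\E(\mu_x)-\E_J(\mu_x)\big).
\end{equation}
The integrand is at least one. Since $\E(\mu_x)<\infty$, the last term tends to zero as $J\to\infty$. This proves \eqref{eq:local}.

The case $p=1$, $U_1=\Omega$ of \eqref{eq:local} reads
\begin{equation}\label{eq:Z}
n^{-2}\log Z_n\to-c_\beta .
\end{equation}
Therefore
\begin{equation}\label{eq:local2}
n^{-2}\log\PP_n(E_n)\to-\Gamma(x).
\end{equation}

\smallskip\noindent\emph{Continuity and uniformity.}
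Let $x^q\to x$ in $\Delta_p$. By \eqref{eq:local2} at the point $x^q$, we can choose $n_q\uparrow\infty$ and $k^q$ with
\[
|k^q/n_q-x^q|<1/q,\qquad\big|n_q^{-2}\log\PP_{n_q}(\NN_{n_q}=k^q)+\Gamma(x^q)\big|<1/q .
\]
Applying \eqref{eq:local2} along $(n_q)$ gives $\Gamma(x^q)\to\Gamma(x)$. So $\Gamma$ is continuous. If the convergence in the proposition were not uniform, compactness of $\Delta_p$ would give a subsequence along which $k(n)/n$ converges and the error stays away from zero. This contradicts \eqref{eq:local2} and the continuity of $\Gamma$.

\smallskip\noindent\emph{The conditional law.}
Choose $J_0$ and $\delta$ as in \eqref{eq:separate} for $\mu_x$ and $\mathcal O$. For $J\ge J_0$, the integrand in \eqref{eq:tilted} is at least $e^{b_nn^2\delta}$ on $\{L_n\notin\mathcal O\}$. Letting $J\to\infty$ and using \eqref{eq:local}, we obtain
\[
\limsup_n n^{-2}\log\PP_n(L_n\notin\mathcal O\mid E_n)\le-\beta\delta/2 .
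\]
The remaining assertions are contained in Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Put $a_j(z)=\int s(z,w)^j\,d\mu(w)$ and
\[
S_j=\sum_{i\ne l}s(\lambda_i,\lambda_l)^j,\qquad f_j=S_j-2n\sum_ia_j(\lambda_i)+n^2e_j(\mu).
\]
Then $F_n^\mu=\sum_jf_j/(2j)$ almost everywhere. For $j\le J$ we use the identity
\begin{equation}\label{eq:low}
f_j=n^2e_j(L_n-\mu)-n,
\end{equation}
which holds because $s(z,z)=1$.

For $j>J$ we apply positive definiteness to a subset of the points. Let
\[
A_j=\{i:2na_j(\lambda_i)>\theta\},\qquad\tau_j=\sum_{i\in A_j}\delta_{\lambda_i}-\frac n\theta\,\mu .
\]
Since $s\ge0$ and $\theta\le1$,
\[
0\le\theta e_j(\tau_j)\le S_j+\theta|A_j|-2n\sum_{i\in A_j}a_j(\lambda_i)+\frac{n^2}\theta e_j(\mu).
\]
Substituting the resulting lower bound for $S_j$ into $f_j$ gives
\begin{equation}\label{eq:high}
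f_j\ge-\sum_{i=1}^n\min\{\theta,2na_j(\lambda_i)\}-n^2\Big(\frac1\theta-1\Big)e_j(\mu).
\end{equation}
Define
\[
\psi(z)=\sum_{j\ge1}\frac1{2j}\min\Big\{1,\frac{2na_j(z)}\theta\Big\}.
\]
Summing \eqref{eq:low} and \eqref{eq:high} with weights $1/(2j)$, we obtain
\[
F_n^\mu-n^2\E_J(L_n-\mu)\ge-nJ-n^2\Big(\frac1\theta-1\Big)\big(\E(\mu)-\E_J(\mu)\big)-\theta\sum_i\psi(\lambda_i).
\]
The points are now decoupled, and it remains to show that
\begin{equation}\label{eq:onebody}
\int e^{b\theta\psi}\,d\sigma\le\frac{110\,n}{\theta(d-b\theta)}.
\end{equation}

Let $t\ge0$ and $T=e^{2t}$. The terms of $\psi$ with $j\le T$ contribute at most $\frac12+t$. By \eqref{eq:volume}, the sum of the other terms has $\sigma$-integral at most
\[
\frac n\theta\sum_{j>T}j^{-1-d/2}\le\frac n\theta\Big(T^{-1-d/2}+\frac2dT^{-d/2}\Big)\le\frac{3n}\theta e^{-dt}.
\]
Markov's inequality gives $\sigma(\psi>t+1)\le6n\theta^{-1}e^{-dt}$. With $a=b\theta<d\le2$, it follows that
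\[
\int e^{a\psi}d\sigma\le e^a\Big(1+a\int_0^\infty e^{at}\sigma(\psi>t+1)\,dt\Big)\le e^2\Big(1+\frac{12n}{\theta(d-a)}\Big)\le\frac{14e^2n}{\theta(d-a)}.
\]
Since $14e^2<110$, this proves \eqref{eq:onebody}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $\mathcal A_x$ be the convex set of all $\nu\in\Mac$ with $\W(\nu)<\infty$ and $\nu(U_\ell)=x_\ell$ for every $\ell$. It contains $\sum_\ell x_\ell\nu_\ell$ whenever each $\nu_\ell$ is tame and carried by $U_\ell$. So $\Phi(x)=\inf_{\mathcal A_x}\W$ is finite. It is convex in $x$ by \eqref{eq:convex}.

Let $(\mu_q)$ be a minimizing sequence. It is tight, and \eqref{eq:convex} with $t=1/2$ shows that $\E(\mu_q-\mu_{q'})\to0$ as $q,q'\to\infty$. Let $\mu_x$ be a weak limit point. It has finite energy by lower semicontinuity. For every $J$, the continuity of $\E_J$ gives
\[
\E_J(\mu_q-\mu_x)\le\limsup_{q'\to\infty}\E(\mu_q-\mu_{q'}).
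\]
Hence $\E(\mu_q-\mu_x)\to0$. The limit point is therefore unique, and $\mu_q\to\mu_x$ weakly. Interlacing two minimizing sequences shows that $\mu_x$ does not depend on the sequence.

Let $\nu\in\mathcal A_x$. Apply \eqref{eq:convex} to $\mu_q$ and $\nu$, and let $q\to\infty$. This gives
\[
\Phi(x)\le(1-t)\Phi(x)+t\W(\nu)-\frac\beta2t(1-t)\E(\nu-\mu_x).
\]
Subtract $(1-t)\Phi(x)$, divide by $t$, and let $t\downarrow0$. We get
\begin{equation}\label{eq:VI}
\Phi(x)\le\W(\nu)-\frac\beta2\E(\nu-\mu_x)=\int(Q+\beta G\mu_x)\,d\nu-\frac\beta2\E(\mu_x).
\end{equation}
Note that $Q$ is never integrated against $\mu_x$, which may be singular.

Let $v_\ell\in[0,\infty)$ be the $m$-essential infimum of $Q+\beta G\mu_x$ on $U_\ell$. In \eqref{eq:VI} take $\nu=\sum_\ell x_\ell\nu_\ell$, with $\nu_\ell$ tame and carried by $U_\ell\cap\{Q+\beta G\mu_x<v_\ell+\epsilon\}$. Letting $\epsilon\downarrow0$ yields
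\[
\Phi(x)\le\sum_\ell x_\ell v_\ell-\frac\beta2\E(\mu_x).
\]
Finally, almost everywhere,
\[
H_n=\frac\beta2F_n^{\mu_x}+n\sum_i(Q+\beta G\mu_x)(\lambda_i)-\frac\beta2n^2\E(\mu_x).
\]
The middle term is at least $n\sum_\ell k_\ell v_\ell$ a.e.\ on $\{\NN_n=k\}$, and \eqref{eq:split} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jensen}]
The measure $\Pi=\bigotimes_\ell\nu_\ell^{\otimes k_\ell}$ is carried by $\{\NN_n=k\}$. By the equality in \eqref{eq:density} and Jensen's inequality,
\[
\bP_n(\NN_n=k)\ge M^{-n}\int e^{-H_n}d\Pi\ge M^{-n}\exp\Big\{-\int H_n\,d\Pi\Big\}.
\]
The first assertion follows, because
\[
\int H_n\,d\Pi=n^2\,\W\Big(\sum_\ell\frac{k_\ell}n\nu_\ell\Big)-\frac\beta2\sum_\ell k_\ell\,\E(\nu_\ell).
\]

For the second, let $\mu=g\,dm\in\mathcal A_x$ and let $R$ be large. If $x_\ell>0$, let $\nu_\ell$ be the normalized restriction of $\mu$ to $U_\ell\cap\{|z|+g+Q\le R\}$. If $x_\ell=0$, take any tame measure on $U_\ell$. Then $\sum_\ell x_\ell\nu_\ell\le(1+o(1))\mu$ as $R\to\infty$. Since $G$ and $Q$ are nonnegative, $\W(\sum_\ell x_\ell\nu_\ell)\le(1+o(1))\W(\mu)$. So the infimum over tame families is at most $\Phi(x)$. It is at least $\Phi(x)$ because $\sum_\ell x_\ell\nu_\ell\in\mathcal A_x$.
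\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{sec:fine}
In this section $V$ is continuous. Then $\W$ is weakly lower semicontinuous and has compact sublevel sets. The theorem rests on the following lemma.

\begin{lemma}\label{lem:closure}
Let $A\subset\F$ be a Borel set.
\begin{enumerate}
\item[(a)] If finite positive measures $\nu_q\ll m|_A$ converge weakly to $\nu$ and $\sup_q\E(\nu_q)<\infty$, then $\nu$ is carried by $A^+$.
\item[(b)] If $\nu\in M_1(\F)$ is carried by $A^+$ and $\W(\nu)<\infty$, there are probability measures $\nu_q\ll m|_A$ of finite energy with $\E(\nu_q-\nu)\to0$ and $\int Q\,d\nu_q\to\int Q\,d\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $(\mu_q)$ be a minimizing sequence for $\gamma_U(x)$, so that $\mu_q\to\mu_x$. By tightness, along a subsequence $\mu_q|_U\to\nu$ and $\mu_q|_{\F\setminus U}\to\nu'$ weakly. Here $\nu+\nu'=\mu_x$, and $\nu$ has mass $x$. By Lemma~\ref{lem:closure}(a), $\nu$ is carried by $U^+$ and $\nu'(U^-)=0$. Hence $\mu_x(U^-)\le x\le\mu_x(U^+)$. Lower semicontinuity gives $I_\beta(\mu_x)\le\gamma_U(x)$.

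Conversely, suppose that $I_\beta(\mu)<\infty$ and $\mu(U^-)\le x\le\mu(U^+)$. Choose $t\in[0,1]$ so that $\nu=\mu|_{U^-}+t\mu|_{U^+\setminus U^-}$ has mass $x$. Then $\nu$ is carried by $U^+$, and $\mu-\nu$ is carried by $(\F\setminus U)^+$. Apply Lemma~\ref{lem:closure}(b) to each of these two measures that is nonzero, after normalization, and add the approximations with weights $x$ and $1-x$. This gives measures in $\Mac$ with mass $x$ on $U$, along which $\W$ tends to $\W(\mu)$. Hence $\gamma_U(x)\le I_\beta(\mu)$.

Thus the formula holds and $\mu_x$ is a minimizer. It is the only one by \eqref{eq:convex}, since the constraint is convex. Lemma~\ref{lem:closure}(b) with $A=\F$ shows that $c_\beta=\W(\mu_V)$. So $\gamma_U(x)=0$ exactly when $\mu_V$ satisfies the constraint.
\end{proof}

\subsection{Proof of Lemma \ref{lem:closure}}

\begin{proof}
(a) Let $\chi:\F\to[0,1]$ be continuous with compact support. The set $K=A^+\cap\operatorname{supp}\chi$ is bounded and finely closed, and it carries $\chi\nu_q$. Given $0<\epsilon<1$, take $O$ from Result~\ref{res:fine}(b). A probability measure on $O$ has logarithmic energy at least $\log(1/\epsilon)$. Since $G(z,w)\ge\max\{0,-\log|z-w|\}$, we have $\nu_q(O)^2\log(1/\epsilon)\le\E(\nu_q)$. The complement of $K\setminus O$ is open, so the Portmanteau theorem gives
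\[
(\chi\nu)(\F\setminus K)\le\liminf_q(\chi\nu_q)\big(\F\setminus(K\setminus O)\big)\le\Big(\frac{\sup_q\E(\nu_q)}{\log(1/\epsilon)}\Big)^{1/2}.
\]
Let $\epsilon\downarrow0$ and then $\chi\uparrow1$.

(b) By dominated convergence, the normalized restrictions of $\nu$ to large balls approximate $\nu$ in both required senses. So we may assume that $\nu$ is carried by an open ball $B$ of $\F$. Put $A'=A\cap B$. By Lemma~\ref{lem:plus}, $A^+\subset(A')^+\cup(\F\setminus B)$. Hence $\nu$ is carried by $(A')^+$, and in particular $m(A')>0$.

Let $\mathcal C$ be the nonempty convex set of probability measures $\rho\ll m|_{A'}$ of finite energy. Let $(\nu_q)$ be a minimizing sequence for $\rho\mapsto\E(\rho-\nu)$ on $\mathcal C$. It is tight, and it is Cauchy in energy by the parallelogram law. As in the proof of Lemma~\ref{lem:dual}, it converges weakly and in energy to a probability measure $\nu'$ on $\overline B$. For $\rho\in\mathcal C$ and $0<t<1$, minimality gives
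\[
\E(\nu'-\nu)\le\E\big(\nu'-\nu+t(\rho-\nu')\big).
\]
Letting $t\downarrow0$, we get $\E(\nu'-\nu,\rho)\ge a$, where $a=\E(\nu'-\nu,\nu')$. Taking $\rho$ uniform on subsets of $A'$ of positive measure, we find that
\[
G\nu'\ge G\nu+a\qquad m\text{-a.e. on }A'.
\]
The set of points of $\C$ where this inequality holds has the form $\{h_{\nu'}\ge h_\nu+a'\}$ for a constant $a'$, so it is finely closed. By Lemma~\ref{lem:plus} it contains $(A')^+$. We may therefore integrate the inequality against $\nu$. This gives $\E(\nu'-\nu,\nu)\ge a$, that is, $\E(\nu'-\nu)\le0$. So $\nu'=\nu$. Finally, $\int Q\,d\nu_q\to\int Q\,d\nu$ because $Q$ is continuous on the compact set $\overline B$.
\end{proof}

\subsection{Examples}
In all three examples $\F=\C$. The Ginibre ensemble is the case $\beta=2$, $V(z)=|z|^2$, where $\mu_V$ is uniform on the unit disc.

\begin{example}\label{ex:jordan}
Let $U$ be any Jordan domain. Result~\ref{res:fine}(c), applied to the two components of $\C\setminus\partial U$, gives $U^+=\overline U$ and $U^-=U$. Hence
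\[
\gamma_U(x)=\min\{I_\beta(\mu):\mu(U)\le x\le\mu(\overline U)\}.
\]
For the Ginibre ensemble and a Jordan curve of positive area inside the unit disc, $\gamma_U$ vanishes on an interval of length $m(\partial U)/\pi$.
\end{example}

\begin{example}\label{ex:disc}
Take the Ginibre ensemble, $U=\{|z|<r\}$ and $r^2<x\le1$. The minimizer is known \cite{ATW}; we recall it in order to compare $\gamma_U$ with $\gamma^*$. By uniqueness it is radial. For a radial measure $\mu$ with $M(t)=\mu(|z|\le t)$, expanding around $\mu_V$ and using Gauss's law gives
\[
I_2(\mu)\ge\int_0^\infty\big(M(t)-\min\{t^2,1\}\big)^2\,\frac{dt}t,
\]
with equality if $M(1)=1$. Under the constraint $M(r)\ge x$, the best choice is $M(t)=t^2$ for $t<r$ and $M(t)=\max\{x,t^2\}$ for $r\le t\le1$. Thus
\[
\gamma_U(x)=\int_r^{\sqrt x}(x-t^2)^2\,\frac{dt}t,\qquad\mu_x(\partial U)=x-r^2>0 .
\]
By the Portmanteau theorem, the measures admitted in \eqref{eq:AM} form a weakly closed set. So $\gamma^*(x)$ is either infinite or attained at a measure that does not charge $\partial U$. The uniqueness in Theorem~\ref{thm:rate} gives $\gamma^*(x)>\gamma_U(x)$, whatever $c$ and $\delta_0$ are. By Theorem~\ref{thm:main}(ii), the upper bound with rate $\gamma^*$ fails for the closed set $\{x\}$ when $x$ is rational.
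\end{example}

\begin{example}\label{ex:dense}
Take the Ginibre ensemble and a probability measure $\tau$ on the unit disc whose atoms are dense in the disc. For $a>2$, the set $U=\{h_\tau>a\}$ is open and bounded, and it contains the atoms. So $\mu_V$ is a weak limit of absolutely continuous probability measures carried by $U$. The LDP for $L_n$ therefore gives only the trivial upper bound for the event $\{\X_n(U)=n\}$, even if $U$ is changed on a null set.

On the other hand, $U^+\subset\{h_\tau\ge a\}$ by Lemma~\ref{lem:plus}. We have $h_\tau\ge-\log2$ on the disc and $\int h_\tau\,d\mu_V\le1/2$, so Markov's inequality gives $\mu_V(U^+)\le2/a$. Hence $\gamma_U(x)>0$ for all $x>2/a$.
\end{example}

\section{Proof of Theorem \ref{thm:uniform}}\label{sec:uniform}
Let $U$ be nontrivial, and put $E=\{\X_n(U)=k\}$ and $\widetilde H_n=H_n-n^2c_\beta$. Apply \eqref{eq:split} to the sets $\Omega\cap U$ and $\Omega\setminus U$ with $x=(k/n,1-k/n)$, so that its last term vanishes. Since $H_n=\infty$ outside $\Omega^n$, we get
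\[
\widetilde H_n\ge\frac\beta2F_n^{\mu_x}+n^2\gamma_U(k/n)\qquad\text{a.e. on }E.
\]
For $\theta=1$ and $J=0$, the bound in Lemma~\ref{lem:moment} does not depend on the measure. Hence, for $0<t<2d/\beta$,
\begin{equation}\label{eq:uniform}
\int_Ee^{-t\widetilde H_n}\,d\sigma^{\otimes n}\le\Big(\frac{110\,n}{d-t\beta/2}\Big)^ne^{-tn^2\gamma_U(k/n)}.
\end{equation}

\begin{proof}[Proof of (i)]
Choose $r>1$ with $r\alpha<\kappa$, and let $r'$ be the conjugate exponent. For large $n$ we have $t_n>\alpha$. By \eqref{eq:density}, \eqref{eq:Z} and H\"older's inequality,
\[
\PP_n(E)\le e^{o(n^2)}\Big(\int_Ee^{-r\alpha\widetilde H_n}d\sigma^{\otimes n}\Big)^{1/r}\Big(\int e^{-r'(t_n-\alpha)\widetilde H_n}d\sigma^{\otimes n}\Big)^{1/r'},
\]
where the prefactor does not depend on $U$ or $k$. By \eqref{eq:uniform}, the second factor is at most $\exp\{-\alpha n^2\gamma_U(k/n)+O(n\log n)\}$, uniformly in $U$ and $k$.

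The last integral does not involve $U$ or $k$. Lemma~\ref{lem:dual} with $p=1$ gives $\widetilde H_n\ge\frac\beta2F_n^\mu$ a.e., for one fixed measure $\mu$ of finite energy. Apply Lemma~\ref{lem:moment} with $b=r'(t_n-\alpha)\beta/2$ and $\theta=\min\{1,d/(r'\beta)\}$. Letting $n\to\infty$ and then $J\to\infty$ shows that this integral is at most $e^{o(n^2)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that the assertion in (i) holds for some $\alpha>0$. Fix $a\ge1$. Let $U_n$ be the union of the balls $B_i\subset\F$ with centre $i/n$ and radius $e^{-an}$, for $1\le i\le n$. Take $n$ so large that $e^{-n}<1/(4n)$.

If $\lambda_i\in B_i$ for all $i$, then $|\lambda_i-\lambda_l|\ge|i-l|/(2n)$, and so
\[
\sum_{i<l}\log\frac1{|\lambda_i-\lambda_l|}\le n\sum_{j=1}^n\log\frac{2n}j\le(1+\log2)n^2 .
\]
Also $V$ is bounded on $\{|z|\le2\}$, $m(B_i)\ge e^{-dan}$ and $Z_n\le\pi^n$. Therefore
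\[
\PP_n(\X_n(U_n)=n)\ge e^{-n^2(da+C)},
\]
with $C$ independent of $a$ and $n$.

On the other hand, every probability measure $\mu$ carried by $U_n$ satisfies
\[
\E(\mu)\ge\sum_i\mu(B_i)^2\,(an-\log2)\ge a-1 .
\]
So $\gamma_{U_n}(1)\ge\frac\beta2(a-1)-c_\beta$. Letting $n\to\infty$ in the assumed bound gives
\[
\alpha\Big(\frac\beta2(a-1)-c_\beta\Big)\le da+C .
\]
As $a$ is arbitrary, $\alpha\le2d/\beta$. Finally, fix one of the above sets, with $a$ so large that its rate at $1$ is positive. Theorem~\ref{thm:main}(ii) for this fixed set, with all points in it, gives $\alpha\le1$.
\end{proof}

\begin{proof}[Proof of (iii)]
Since $\beta\le2d$, we have $d-t_n\beta/2\ge dn_0/n\ge1/n$. By \eqref{eq:density} and \eqref{eq:uniform} with $t=t_n$,
\[
\bP_n(E)\le(110\,\pi n^2)^n\exp\big\{-n(n-n_0)\big(\gamma_U(k/n)+c_\beta\big)\big\}.
\]
It remains to check that $\log Z_n\ge-n^2c_\beta-Cn\log n$.

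Let $\zeta$ be a H\"older exponent of $V$ on the closed unit neighbourhood of the support of $\mu_V$, and put $\delta=n^{-1/\zeta}$. Let $\nu$ be the convolution of $\mu_V$ with the uniform probability measure on the ball of radius $\delta$ about $0$ in $\F$. Then $\nu$ is tame, its support is bounded independently of $n$, and its density is at most $\delta^{-d}$. It is an average of translates of $\mu_V$. The logarithmic energy is translation invariant, so $\W\le c_\beta+C\delta^\zeta$ on each translate. By \eqref{eq:squares} and Jensen's inequality, $\W(\nu)\le c_\beta+C/n$. Lemma~\ref{lem:jensen} with $p=1$ now gives the required bound.
\end{proof}

\end{document}
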